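# From Interpolation to Universal Approximation: Transformer Flows as Measure-Valued Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep Transformer with layer normalization moves a probability law on the sphere along a nonlocal continuity equation. This equation is known to interpolate finitely many pairs of laws. Whether one choice of parameters can approximate a whole operator between laws has remained open. Existing universality theorems use additional token coordinates and noninvertible layers, and the flow has neither.

We answer the question in every token dimension $d\ge3$. On any compact family of laws dominated by an atomless measure, Transformer flows approximate every continuous operator uniformly in the 2-Wasserstein metric. Without the feed-forward term, an operator can be approximated if and only if it commutes with the antipodal reflection. One attention head of rank one suffices.

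The proof represents the target by finitely many law statistics and simplex weights on shared atoms, and stores those weights in a small fraction of the tokens. To execute this construction, we show that Transformer flows are dense among all Lipschitz mean-field flows on the sphere, uniformly in the context length. Finally, we show that the known sufficient condition for unconstrained Transformers does not suffice for flows.

## 1 Introduction

**Motivation and problem setup.** Let $S$ be the unit sphere of $\mathbb R^d$, let $\mathcal P$ be the set of probability laws on $S$, and put $P_x=I-xx^\top$. In the continuous-depth model of a Transformer (Sander et al., 2022; Geshkovski et al., 2024, 2025), tokens with law $\mu_t$ follow

$$
\dot x=P_x\big(V(t)A_{B(t)}(\mu_t,x)+W(t)(U(t)x+b(t))_+\big),\qquad
A_B(\mu,x)=\frac{\int e^{\langle Bx,y\rangle}y\,d\mu(y)}{\int e^{\langle Bx,y\rangle}d\mu(y)}. \tag{1}
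$$

Here $V,B,W,U$ are $d\times d$ matrices and $b\in\mathbb R^d$. A choice of parameters defines a map $\mu_0\mapsto\mu_T$. Given a compact family $\mathcal K\subset\mathcal P$ and a continuous operator $\mathcal G:\mathcal K\to\mathcal P$, we ask whether this map can be made uniformly close to $\mathcal G$ on $\mathcal K$. We also ask which operators can be approximated by pure self-attention, that is, with $W=0$.

**Related work and the theoretical gap.** Control-theoretic results treat finite data. Geshkovski et al. (2024) show that (1) approximately matches finitely many pairs of laws, provided each pair is related by a transport map. They separate the supports of the inputs and then steer them with the feed-forward term. The number of parameter switches grows with the number of pairs, and nothing is asserted about other inputs.

Agrachev and Letrouit (2024) prove interpolation of point clouds for generic permutation-equivariant fields. They point out that this covers neither softmax attention nor approximation, and they list infinite-dimensional state spaces, such as spaces of measures, among their open questions. Marcotte and Bruna (2026) prove universal interpolation for residual self-attention networks. At a fixed sequence length, attention combined with linear transformations is a universal approximator (Hu et al., 2025; Liu et al., 2025).

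Uniform results on spaces of laws use a less constrained architecture. Furuya et al. (2024) approximate continuous maps $(\mu,x)\mapsto\mathbb R^{d'}$ using $d+3d'$ token coordinates, $d'$ heads, arbitrary multilayer perceptrons, and no normalization. From this, Lavenant and Savaré (2026) obtain all Lipschitz operators that do not split atoms. Furuya et al. (2026), the closest result to ours, obtain all continuous operators on families that satisfy a uniform level set condition.

These constructions keep each token in some coordinates while computing in the others. Equation (1) has no spare coordinates, and it moves the tokens of each law by a homeomorphism of $S$. Every step therefore alters the law that later steps must read. Proposition 3.1 shows that the restriction matters: the theorem of Furuya et al. (2026) becomes false for flows.

**Our theory.** We start from the construction of Wang et al. (2026), who approximate a continuous operator by

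$$
\mu\longmapsto\sum_{j=1}^N p_j\Big(\int\psi\,d\mu\Big)\delta_{a_j}. \tag{2}
$$

Here $\psi$ is a finite list of test functions, $p$ takes values in the simplex, and the atoms are shared by all inputs. This form suits a flow for two reasons. Only finitely many numbers about the input must be retained, so they can be stored in the positions of a small fraction of the tokens. Moreover, one diffeomorphism can deliver mass to the atoms for all inputs at once.

It remains to show that attention can write and read this memory. Derivatives of a softmax head give fields of the form (law statistic) × (polynomial field). We prove that their Lie brackets generate, up to uniform limits, every field that respects the antipodal symmetry and vanishes on Dirac masses.

We also borrow four other ideas. Steering ensembles by Lie brackets is classical (Agrachev et al., 2016). Reading attention as the derivative of a log-Laplace transform appears in Furuya et al. (2024). Furuya et al. (2026) assign tokens to shared atoms by rank. Freezing one part of the state while it conditions the other is the principle of coupling layers (Dinh et al., 2017).

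**Contributions.**

- We prove that (1) approximates every Lipschitz mean-field flow, uniformly over all laws and tokens. Pure attention approximates every odd flow away from Dirac masses (Theorem 2.1).
- We prove that (1) is universal for continuous operators on compact families dominated by an atomless measure. We determine exactly which of these operators pure attention approximates (Theorem 2.2).
- We give a family on which unconstrained Transformers are universal, while every flow has error at least $1/4$ for a constant target (Proposition 3.1).

## 2 Universal Approximation Theory for Transformer Flows

This section states the two theorems and outlines their proofs. Complete proofs are in Appendix B.

### 2.1 Problem setup and assumptions

Throughout, $d\ge3$. We equip $\mathcal P$ with the distance $W_2$ for the Euclidean cost, which makes it compact. The symbol $\|\cdot\|$ denotes the supremum norm.

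An *in-context map* is a continuous map $\Phi:\mathcal P\times S\to S$. Its action on laws and the composition of two such maps are

$$
\Phi[\mu]=\Phi(\mu,\cdot)_\#\mu,\qquad (\Psi\diamond\Phi)(\mu,x)=\Psi(\Phi[\mu],\Phi(\mu,x)).
$$

A *field* is a continuous map $v:\mathcal P\times S\to\mathbb R^d$ with $v(\mu,x)\perp x$. Suppose $v$ is Lipschitz for the metric $W_2(\mu,\nu)+|x-y|$. Then the equation $\dot x_t=v(\mu_t,x_t)$, where $\mu_t$ is the transported law, has a unique solution for all real times. We denote the solution map by $\Phi_v^t$. It is a Lipschitz in-context map, and each $\Phi_v^t(\mu,\cdot)$ is a homeomorphism of $S$.

We use three classes of maps.

- A *mean-field flow* is a finite composition of maps $\Phi_v^t$ with $v$ Lipschitz.
- An *attention flow* uses only fields $P_xVA_B(\mu,x)$, with $V$ and $B$ of rank at most one.
- A *Transformer flow* may also use fields $P_xW(Ux+b)_+$.

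After rescaling $V$ and $W$, the last two are solution maps of (1) with piecewise constant parameters on any prescribed time interval.

Let $\mu^-$ be the image of $\mu$ under $x\mapsto-x$, and put $v^-(\mu,x)=-v(\mu^-,-x)$. A field is *odd* if $v^-=v$. A mean-field flow is *odd* if it is built from odd fields. By uniqueness of solutions, an odd flow satisfies

$$
\Phi(\mu^-,-x)=-\Phi(\mu,x),\qquad \Phi[\mu^-]=\Phi[\mu]^-. \tag{3}
$$

Attention fields are odd, whatever the ranks and the number of heads.

The operator theorem uses two assumptions.

**(A1)** $\mathcal K\subset\mathcal P$ is compact. There are orthonormal vectors $e_1,e_2$ such that every $\mu\in\mathcal K$ gives zero mass to each parallel $\{\langle x,e_1\rangle=t\}$, $t\in[-1,1]$, and to the circle $S\cap\operatorname{span}(e_1,e_2)$.

**(A2)** $\mathcal G:\mathcal K\to\mathcal P$ is continuous.

Assumption (A1) holds for every compact family whose members are absolutely continuous with respect to one atomless probability measure $\rho$. Indeed, for a uniformly random orthonormal pair, Fubini's theorem gives almost surely

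$$
(\rho\otimes\rho)\{(x,y):\langle x-y,e_1\rangle=0\}=0,\qquad \rho(\operatorname{span}(e_1,e_2))=0.
$$

This covers compact families of laws with densities on $S$, or on a fixed submanifold of positive dimension. It also covers all finite families of atomless laws. Some such assumption is needed, since a flow cannot split an atom.

### 2.2 Universal approximation of mean-field flows

**Theorem 2.1 (Density of Transformer flows).** *Let $\Psi$ be a mean-field flow and let $\varepsilon>0$.*

*(i) There is a Transformer flow $\Phi$ with $\|\Phi-\Psi\|<\varepsilon$.*

*(ii) If $\Psi$ is odd and $\mathcal C\subset\mathcal P$ is a compact set containing no Dirac mass, there is an attention flow $\Phi$ with*

$$
\sup_{\mu\in\mathcal C,\;x\in S}|\Phi(\mu,x)-\Psi(\mu,x)|<\varepsilon .
$$

The theorem allows empirical measures, and the same $\Phi$ serves all numbers of tokens.

Neither restriction in (ii) can be removed. The first reflects (3). For the second, attention acts on a Dirac mass $\delta_x$ by $\dot x=P_xVx$. Its flows there have the form $x\mapsto Mx/|Mx|$ with $M$ an invertible matrix, so they keep three linearly dependent points dependent. This property passes to limits, and general odd flows violate it.

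**Construction and proof outline.** Call a field admissible if its flow can be approximated. Admissibility is preserved by linear combinations and uniform limits, and by Lie brackets of smooth fields (Lemma B.2). Attention supplies the cumulant of order $k+1$ multiplied by polynomial fields of degree at most $k$ (Lemma B.3). The difficulty is that the statistic and the degree are tied together.

We separate them using rotations that fix a direction $a$. Such rotations leave the cumulants in direction $a$ unchanged, so their brackets multiply these cumulants. This yields one fixed statistic that can be paired with fields of arbitrarily high frequency (Lemma B.4). Double brackets of rapidly oscillating fields then multiply arbitrary cumulants (Lemma B.5), and the Stone–Weierstrass theorem completes the proof.

### 2.3 Universal approximation of distributional operators

**Theorem 2.2 (Universality of Transformer flows).** *Assume (A1) and (A2).*

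*(i) For every $\varepsilon>0$ there is a Transformer flow $\Phi$ with*

$$
\sup_{\mu\in\mathcal K}W_2(\Phi[\mu],\mathcal G(\mu))<\varepsilon. \tag{4}
$$

*The feed-forward term is used only once, as a constant bias in the first time interval.*

*(ii) Attention flows achieve (4) for every $\varepsilon>0$ if and only if*

$$
\mathcal G(\mu^-)=\mathcal G(\mu)^-\quad\text{whenever }\mu,\mu^-\in\mathcal K. \tag{5}
$$

**Proof outline and interpretation.** By Theorem 2.1, we may use any odd Lipschitz fields. We first sort the tokens by rank into separated latitude bands of prescribed mass. A few bands of small total mass serve as memory.

The remaining bands stay fixed while their statistics determine the weights in (2). These weights are written, in quantile form, into the latitudes of the memory bands. The memory then stays fixed while the remaining bands move to the positions it records. Finally, fixed diffeomorphisms send those positions to the shared atoms.

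Thus, under (A1), the antipodal symmetry is the only limit on what pure attention can approximate. If all input means lie in one open half-space bounded by a hyperplane through the origin, condition (5) is empty and pure attention is universal.

**Access through empirical ensembles.** Let $\widehat\mu_n$ be the empirical law of $n$ independent samples from $\mu\in\mathcal K$. If $\Phi$ satisfies (4) and $\Phi[\cdot]$ is $\Lambda$-Lipschitz, then

$$
\mathbb E\,W_2(\Phi[\widehat\mu_n],\mathcal G(\mu))\le\varepsilon+\Lambda\,\mathbb E\,W_2(\widehat\mu_n,\mu).
$$

The last expectation tends to zero uniformly over $\mathcal P$ (Fournier and Guillin, 2015). One model therefore works for all sufficiently long prompts.

Both theorems also hold for finite stacks of normalized residual layers $x\mapsto(x+hF)/|x+hF|$, where $F$ is the attention term or the feed-forward term of (1). Such a layer equals $x+hP_xF+O(h^2)$, so Lemma B.1 applies.

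## 3 Examples

### 3.1 Example I: Diffusion and Bayesian updating

The heat semigroup on $S$ commutes with the reflection. Pure attention therefore approximates it, at any fixed time, on every family satisfying (A1).

For a positive continuous likelihood $\ell$, consider the posterior map $\mu\mapsto\ell\mu/\int\ell\,d\mu$. Transformer flows approximate it under (A1). If $\mathcal K$ contains the uniform law, pure attention approximates it exactly when $\ell(-x)=\ell(x)$ for all $x$.

### 3.2 Example II: A family on which no flow is universal

Fix orthonormal $e_1,e_2$, and let $\mathcal K_0$ consist of all laws under which $\langle x,e_1\rangle$ is uniform on $[-1,1]$. This compact family satisfies (A1) except for the condition on the circle. It also satisfies the uniform level set condition of Furuya et al. (2026), since each slab $\{|\langle x,e_1\rangle-t|\le r\}$ has mass at most $r$. Their Transformers are therefore universal on $\mathcal K_0$.

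**Proposition 3.1 (Obstruction for flows).** *Let $\nu$ be uniform on $\{\pm e_1,\pm e_2\}$. Every mean-field flow $\Phi$ satisfies*

$$
\sup_{\mu\in\mathcal K_0}W_2(\Phi[\mu],\nu)\ge\tfrac14 .
$$

The proof is in Appendix B.4. In particular, the condition on the circle cannot be deleted from (A1).

## 4 Conclusion

Under (A1), the Transformer continuity equation approximates every continuous operator in its original token dimension. Pure self-attention approximates exactly the operators that commute with the reflection. Finite statistics and shared atoms reduce the task to storing finitely many numbers, which the flow can keep in the law itself.

The results are qualitative and give no bound on depth. The case $d=2$, causal masks, and a description of all families on which flows are universal remain open.

## A Table of Notations

| Notation | Meaning |
|---|---|
| $S$, $\mathcal P$ | Unit sphere of $\mathbb R^d$ and its probability laws |
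| $\Phi_v^t$, $\Phi[\mu]$, $\diamond$ | Flow of a field, action on a law, composition |
| $\mu^-$, $v^-$ | Reflected law and reflected field |
| $\Delta_N$ | Probability simplex in $\mathbb R^N$ |
| $\mathcal A$ | Polynomials in integrals of smooth test functions |
| $\kappa_k^a(\mu)$ | Cumulant of order $k$ of $\langle a,y\rangle$ for $y\sim\mu$ |
| $\mathfrak L$ | Admissible cylindrical fields |
| $R$, $\mathcal I$ | A rotation field and its multipliers |
| $(s,\omega)$ | Latitude and longitude coordinates of Appendix B.3 |

## B Definitions and Theory Details

### B.1 Admissible fields

Let $v,w$ be Lipschitz fields and let $\Lambda$ be the Lipschitz constant of $v$. Any in-context maps satisfy $W_2(\Psi[\mu],\Psi'[\mu])\le\|\Psi-\Psi'\|$. Grönwall's inequality therefore gives

$$
\|\Phi_v^t\diamond\Psi-\Phi_w^t\diamond\Psi'\|\le e^{2\Lambda|t|}\big(\|\Psi-\Psi'\|+|t|\,\|v-w\|\big). \tag{6}
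$$

**Lemma B.1 (Product formula).** *Let $v$ be Lipschitz, and let $\Psi_h$ be in-context maps with $\Psi_h(\mu,x)=x+hv(\mu,x)+o(h)$ uniformly as $h\downarrow0$. For $t>0$, the $n$-fold composition of $\Psi_{t/n}$ converges uniformly to $\Phi_v^t$.*

*Proof.* Put $h=t/n$. Then $\|\Psi_h-\Phi_v^h\|=o(h)$. By (6), the error $\epsilon_k$ after $k$ steps satisfies $\epsilon_{k+1}\le e^{2\Lambda h}\epsilon_k+\|\Psi_h-\Phi_v^h\|$. Hence $\epsilon_n\le ne^{2\Lambda t}o(h)\to0$. ∎

Fix one model class, either attention flows or Transformer flows, and let $\mathfrak T$ be its uniform closure. In-context maps are uniformly continuous, so $\mathfrak T$ is closed under composition. A Lipschitz field $v$ is *admissible* if $\Phi_v^t\in\mathfrak T$ for all $t\in\mathbb R$.

Let $\mathcal A$ be the algebra generated by the functions $\mu\mapsto\int\psi\,d\mu$ with $\psi\in C^\infty(S)$. A smooth tangent vector field $X$ on $S$ acts on $\mathcal A$ as a derivation, by differentiation along its flow. Explicitly, $X\int\psi\,d\mu=\int X\psi\,d\mu$.

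A *cylindrical function* is a finite sum $\sum f_i(\mu)\phi_i(x)$, and a *cylindrical field* is a finite sum $\sum f_i(\mu)X_i(x)$. Here $f_i\in\mathcal A$, and $\phi_i$ and $X_i$ are smooth. All of these are Lipschitz.

For a cylindrical field $v$, let $D_v$ denote differentiation along its flow. It is linear in $v$ and preserves cylindrical functions, since

$$
D_{fX}(g\phi)=f(Xg)\phi+fg\,X\phi .
$$

Define $[v,w]=D_vw-D_wv$, with $D$ applied to each component. Then

$$
[fX,gY]=fg[X,Y]+f(Xg)Y-g(Yf)X. \tag{7}
$$

Under the flow of $v$, both the token and the law move at speed at most $\|v\|$. Hence

$$
\|[v,w]\|\le2\|v\|\operatorname{Lip}(w)+2\|w\|\operatorname{Lip}(v). \tag{8}
$$

**Lemma B.2 (Closure properties).** *The admissible fields form a linear space. A Lipschitz field that is a uniform limit of admissible fields is admissible. The space $\mathfrak L$ of admissible cylindrical fields is closed under brackets.*

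*Proof.* Scalar multiples only rescale time. For sums, apply Lemma B.1 to $\Phi_v^h\diamond\Phi_w^h=x+h(v+w)+O(h^2)$, and do the same for $-v,-w$. The statement about limits follows from (6), with $v$ the limit field.

For a cylindrical function $H$ and a cylindrical field $v$, Taylor's formula gives, uniformly,

$$
H(\Phi_v^r[\mu],\Phi_v^r(\mu,x))=\big(H+rD_vH+\tfrac12r^2D_v^2H\big)(\mu,x)+O(|r|^3).
$$

Apply this four times, starting from the coordinate functions of $x$. The result is

$$
\Phi_w^{-r}\diamond\Phi_v^{-r}\diamond\Phi_w^r\diamond\Phi_v^r=x+r^2[v,w]+O(|r|^3).
$$

Lemma B.1 with $h=r^2$ treats positive times. Exchanging $v$ and $w$ treats negative times. ∎

### B.2 Fields generated by attention and proof of Theorem 2.1

For $a\in S$, put $\lambda_\mu^a(t)=\log\int e^{t\langle a,y\rangle}d\mu(y)$, and let $\kappa_k^a(\mu)$ be its derivative of order $k$ at zero. These cumulants belong to $\mathcal A$, and $\kappa_k^a(\mu^-)=(-1)^k\kappa_k^a(\mu)$.

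**Lemma B.3 (Cumulant fields).** *Let $k\ge0$ and $a\in S$. Let $q:\mathbb R^d\to\mathbb R^d$ be a polynomial map of degree at most $k$ with $q(-x)=(-1)^kq(x)$. Then $\kappa_{k+1}^a(\mu)P_xq(x)\in\mathfrak L$.*

*Proof.* For $V=ba^\top$ and $B=\beta ac^\top$, the attention field is

$$
(\lambda_\mu^a)'(\beta\langle c,x\rangle)\,P_xb .
$$

Its derivative of order $k$ in $\beta$ at zero is $\kappa_{k+1}^a\langle c,x\rangle^kP_xb$. Each derivative of $\lambda_\mu^a$ of positive order is a cumulant of a tilted law on $[-1,1]$, so it is bounded independently of $\mu$ and $t$. Difference quotients in $\beta$ therefore converge uniformly, and the derivative is admissible.

The powers $\langle c,x\rangle^k$ span the homogeneous polynomials of degree $k$. Lower degrees of the same parity are included because $|x|^2=1$. ∎

Fix orthonormal vectors $a,u_1,u_2$, which is possible since $d\ge3$. Put

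$$
\xi_i=\langle u_i,x\rangle,\qquad R=\xi_1u_2-\xi_2u_1,\qquad h_1=\xi_1^2-\xi_2^2,\qquad h_2=2\xi_1\xi_2 .
$$

Direct computation gives, for every tangent field $Z$,

$$
Rh_1=-2h_2,\quad Rh_2=2h_1,\quad h_1^2+h_2^2=|R|^4,\quad \sum_{i=1}^2(Rh_i)(Zh_i)=4|R|^2\langle R,Z\rangle. \tag{9}
$$

Let $\mathcal I$ be the space of *multipliers* of $R$. These are the cylindrical functions $H$ such that $H\chi R\in\mathfrak L$ for every even $\chi\in C^\infty(S)$. A cylindrical function that is a uniform limit of multipliers is a multiplier. Moreover, for cylindrical $H$,

$$
|R|^2H\in\mathcal I\ \Longrightarrow\ H\in\mathcal I. \tag{10}
$$

To see this, use the even function $\chi/(|R|^2+\delta)$, and note that $|R|^2R/(|R|^2+\delta)\to R$ uniformly as $\delta\downarrow0$.

**Lemma B.4 (A first multiplier).** *We have $(\kappa_2^a)^2\in\mathcal I$.*

*Proof.* Write $\kappa_j=\kappa_j^a$, and let $\mathcal A_0$ be the algebra generated by $1,\kappa_2,\kappa_4,\dots$. The flow of any field $qR$ preserves $\langle a,x\rangle$, so $qR$ annihilates $\mathcal A_0$. By (7), for $f,g\in\mathcal A_0$ and polynomials $q,q'$,

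$$
[fqR,gq'R]=fg\,(q\,Rq'-q'\,Rq)\,R. \tag{11}
$$

Let $E_k$ be the space of even polynomials of degree at most $2k$, restricted to $S$. The operator $R$ preserves $E_k$ and is skew-adjoint in $L^2(S)$. Hence $E_k=\ker(R|_{E_k})\oplus RE_k$, and $R$ is bijective on $RE_k$. Define

$$
J_k=\{f\in\mathcal A_0:\ fqR\in\mathfrak L\text{ for all }q\in RE_k\}.
$$

Lemma B.3 gives $\kappa_{2j}\in J_k$ for $j>k$, and $\kappa_{2i}R\in\mathfrak L$ for every $i\ge1$. By (11), $[\kappa_{2i}R,fqR]=\kappa_{2i}f(Rq)R$. Since $R$ is bijective on $RE_k$, the space $J_k$ is an ideal of $\mathcal A_0$.

We claim that $\kappa_2\in J_k$. Suppose first that $\kappa_{2j}(\mu)=0$ for all $j>k$. Then the real-analytic function $\lambda_\mu^a(t)+\lambda_\mu^a(-t)$ is an even polynomial. Its absolute value is at most $2|t|$, so it vanishes, and $\kappa_2(\mu)=0$.

Now fix $\delta>0$. By the previous paragraph and compactness, some finite sum $g=c\sum_{j=k+1}^{m}\kappa_{2j}^2$ is positive on $\{\kappa_2\ge\delta\}$. Choose $c>0$ so that $g\le1$ on $\mathcal P$. The function $\kappa_2(1-(1-g)^n)$ belongs to the ideal $J_k$, and for large $n$ it is uniformly within $\delta$ of $\kappa_2$. Lemma B.2 proves the claim.

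It follows that $\kappa_2(Rq)R$ and $\kappa_2^2(Rq)R$ belong to $\mathfrak L$ for every even polynomial $q$. If $q_0$ is an even polynomial with $Rq_0=0$, then $q_0h_1=R(q_0h_2/2)$ and $h_2=R(-h_1/2)$. By (9) and (11),

$$
[\kappa_2q_0h_1R,\ \kappa_2h_2R]=2\kappa_2^2\,q_0|R|^4R\in\mathfrak L .
$$

Every even polynomial can be written as $q=q_0+Rq_1$ with such a $q_0$ and an even $q_1$. Then $q|R|^4=q_0|R|^4+R(q_1|R|^4)$, so $\kappa_2^2\,q|R|^4R\in\mathfrak L$. Even polynomials are dense among even continuous functions, so $|R|^4\kappa_2^2\in\mathcal I$. Apply (10) twice. ∎

**Lemma B.5 (Multiplication of statistics).** *Let $f_1,f_2,g\in\mathcal A$, let $\phi\in C^\infty(S)$, and let $Z$ be a smooth tangent field. If $f_1\phi\in\mathcal I$, $f_2\in\mathcal I$ and $gZ\in\mathfrak L$, then*

$$
f_1f_2g\,\phi\,\langle R,Z\rangle\in\mathcal I .
$$

*Proof.* Fix even smooth real functions $h$ and $\chi$. Put

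$$
Y_n=e^{inh}R,\qquad Y_n'=\phi\chi e^{-inh}R .
$$

The fields $f_2Y_n$ and $f_1Y_n'$ lie in the complexification of $\mathfrak L$. By (7),

$$
[f_2Y_n,gZ]=-in\,f_2g\,(Zh)Y_n+r_n,\qquad
r_n=f_2g\,e^{inh}[R,Z]+f_2(Y_ng)Z-g(Zf_2)Y_n .
$$

The function $Y_ng$ is a finite sum of fixed elements of $\mathcal A$ multiplied by integrals $\int e^{inh}R\psi\,d\mu$. Thus $r_n$ has norm $O(1)$ and Lipschitz constant $O(n)$. The same holds for $f_1Y_n'$, so (8) gives $\|[f_1Y_n',r_n]\|=O(n)$.

Apply (7) to the leading term. The last two terms of (7) stay bounded, because they apply bounded fields to fixed statistics. Therefore

$$
[f_1Y_n',\ f_2g(Zh)Y_n]=2in\,f_1f_2g\,\phi\chi\,(Rh)(Zh)R+O(1).
$$

Combining these estimates,

$$
\frac1{2n^2}\big[f_1Y_n',[f_2Y_n,gZ]\big]\longrightarrow f_1f_2g\,\phi\chi\,(Rh)(Zh)R
$$

uniformly. Taking real parts shows that the limit belongs to $\mathfrak L$. Sum over $h=h_1,h_2$ and use (9) and (10). ∎

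**Proposition B.6 (Density of fields).** *For Transformer flows, $\mathfrak L$ is uniformly dense in the space of all fields. For attention flows, its closure contains every odd field $v$ with $v(\delta_y,\cdot)=0$ for all $y\in S$.*

*Proof.* We treat attention flows first.

*Step 1: products of cumulants.* Put $f_0=(\kappa_2^a)^2$. Let $m$ be a product of $r$ cumulants, in arbitrary directions. Its parity is that of the sum of their orders. We show by induction on $r$ that

$$
f_0^{\,r+1}m\,\phi\in\mathcal I\quad\text{for every smooth }\phi\text{ with the parity of }m. \tag{12}
$$

The case $r=0$ is Lemma B.4. To add a factor $g=\kappa_k^b$, let $\phi$ have the parity of $mg$. We apply Lemma B.5 with $f_1=f_0^{\,r+1}m$ and $f_2=f_0$. In each case below, $gZ\in\mathfrak L$ by Lemma B.3.

- If $k$ is even, use the function $\phi$ and $Z=R$.
- If $k$ is odd, use $\xi_1\phi$ with $Z=P_xu_2$, and $\xi_2\phi$ with $Z=-P_xu_1$. The products $\langle R,Z\rangle$ are $\xi_1$ and $\xi_2$. Add the two results.

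Both cases give $f_0^{\,r+2}mg\,\phi|R|^2\in\mathcal I$, and (10) completes the induction.

*Step 2: arbitrary invariant coefficients.* Apply (12) to $m(\kappa_2^a)^n$. This gives $(\kappa_2^a)^{2r+2+3n}m\phi\in\mathcal I$ for all $n\ge0$. Polynomials in $t^3$ are dense in $C[0,1]$, so the closed span of the functions $t^{2r+2+3n}$ contains $t^{2r+2}C[0,1]$, and hence contains $t$. Since $0\le\kappa_2^a\le1$, we obtain $\kappa_2^am\phi\in\mathcal I$.

Cumulants determine all moments, so they separate the points of $\mathcal P$. By the Stone–Weierstrass theorem, sums of products $m\phi$ are dense in $C(\mathcal P\times S)$. Averaging over the reflection $(\mu,x)\mapsto(\mu^-,-x)$ keeps only the part of $\phi$ with the parity of $m$. Hence

$$
H\,\kappa_2^aR\in\overline{\mathfrak L}\quad\text{for every continuous }H\text{ with }H(\mu^-,-x)=H(\mu,x). \tag{13}
$$

This holds for every orthonormal triple $a,u_1,u_2$.

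*Step 3: all directions.* Let $\mu$ not be a Dirac mass, and let $\tau\ne0$ be tangent at $x$. The set $\{a\in S:\kappa_2^a(\mu)>0\}$ is nonempty and open, so it contains some $a\notin\operatorname{span}(x,\tau)$. Apply the Gram–Schmidt procedure to $(a,x,\tau)$ to obtain $(a,u_1,u_2)$. Then $\langle R(x),\tau\rangle>0$. Thus the fields $\kappa_2^aR$ span the tangent space at $(\mu,x)$.

Put $\operatorname{Var}\mu=1-|\int y\,d\mu|^2$, which vanishes exactly on Dirac masses. Let $v$ be as in the statement. After multiplying by a cutoff of $\operatorname{Var}$, at an arbitrarily small uniform cost, we may assume that $v$ is supported in $\{\operatorname{Var}\ge c\}\times S$ for some $c>0$.

By compactness, finitely many fields $w_i=\kappa_2^{a_i}R_i$ span every tangent space over this set. The matrix $Q=xx^\top+\sum_iw_iw_i^\top$ is invertible near the set, and $Qx=x$. Therefore

$$
v=\sum_i\langle w_i,Q^{-1}v\rangle\,w_i .
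$$

The coefficients, extended by zero, are continuous and invariant under the reflection. By (13), $v\in\overline{\mathfrak L}$.

*Transformer flows.* The functions $(\langle u,x\rangle+b)_+$ span a dense subspace of $C(S)$ (Leshno et al., 1993). Every smooth tangent field therefore belongs to $\mathfrak L$, and $C^\infty(S)\subset\mathcal I$. The induction of Step 1 now runs with $f_0=1$ and no parity restriction. By the Stone–Weierstrass theorem, $HR\in\overline{\mathfrak L}$ for every continuous $H$. Finally, every field satisfies $v=\sum_{i<j}\langle v,R_{ij}\rangle R_{ij}$, where $R_{ij}$ are the rotation fields of the coordinate planes. ∎

*Proof of Theorem 2.1.* For Transformer flows, Proposition B.6 and Lemma B.2 show that every Lipschitz field is admissible. This proves (i).

For (ii), the laws visited by $\Psi$ from $\mathcal C$ form a compact set. It contains no Dirac mass, because tokens move by homeomorphisms. Let $c>0$ be the minimum of $\operatorname{Var}$ on this set. Multiply each field of $\Psi$ by $\min(1,\operatorname{Var}\mu/c)$. This leaves $\Psi$ unchanged on $\mathcal C\times S$. The new fields are Lipschitz and odd, and they vanish on Dirac masses. They are therefore admissible for attention flows. ∎

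### B.3 Shared atoms, memory, and proof of Theorem 2.2

For $w,w'\in\Delta_N$ and $a_1,\dots,a_N\in S$, leaving the common mass in place gives

$$
W_2^2\Big(\sum_jw_j\delta_{a_j},\sum_jw_j'\delta_{a_j}\Big)\le2\|w-w'\|_1. \tag{14}
$$

This bound and the next lemma are the construction of Wang et al. (2026), in the smooth form that we need.

**Lemma B.7 (Shared atoms).** *Let $\mathcal K$ be compact, let $\mathcal G:\mathcal K\to\mathcal P$ be continuous, and let $\varepsilon>0$. There are atoms $a_1,\dots,a_N\in S$ and smooth maps $\psi:S\to\mathbb R^M$ and $p:\mathbb R^M\to\Delta_N$ such that (2) is within $2\varepsilon$ of $\mathcal G(\mu)$ for every $\mu\in\mathcal K$.*

*Proof.* Take a finite continuous partition of unity $\alpha_j$ on $S$, with $\alpha_j$ supported within distance $\varepsilon$ of a point $a_j$. The weights $w_j(\mu)=\int\alpha_j\,d\mathcal G(\mu)$ are continuous, and $\sum_jw_j(\mu)\delta_{a_j}$ is within $\varepsilon$ of $\mathcal G(\mu)$.

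For small $\tau>0$, approximate the functions $\log(w_j+\tau)$ uniformly on $\mathcal K$ by elements of $\mathcal A$, and apply softmax. The resulting weights are as close to $w$ as we wish. Conclude by (14). ∎

A map $F:\mathcal C\to\mathcal P$ on a compact set $\mathcal C\subset\mathcal P$ is *reachable* if it is a uniform limit of maps $\Psi[\cdot]$, with $\Psi$ an odd mean-field flow. Reachable maps are continuous, and by (3) they commute with the reflection. Uniform limits of reachable maps are reachable.

If $F$ is reachable on $\mathcal C$ and $F'$ is reachable on $F(\mathcal C)$, then $F'\circ F$ is reachable. Indeed, first approximate $F'$ by a flow, which is Lipschitz on all of $\mathcal P$, and then approximate $F$ accurately enough.

**Lemma B.8 (Tokenwise limits).** *Let $T_n$ be odd mean-field flows that do not depend on $\mu$. Suppose that $T_n\to T$ locally uniformly on an open set $O\subset S$, and that $\mu(O)=1$ for all $\mu$ in a compact set $\mathcal C$. Then $\mu\mapsto T_\#\mu$ is reachable on $\mathcal C$.*

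*Proof.* The mass of the closed $\delta$-neighborhood of $S\setminus O$ is upper semicontinuous in $\mu$ and decreases to zero as $\delta\downarrow0$. By Dini's theorem, it tends to zero uniformly on $\mathcal C$. Outside this neighborhood, $T_n\to T$ uniformly. ∎

Take $e_1,e_2$ from (A1). Away from the poles $\pm e_1$, use the coordinates

$$
x=(\tanh s)\,e_1+\frac{\omega}{\cosh s},\qquad s\in\mathbb R,\quad\omega\in S\cap e_1^\perp .
$$

Then $\partial_s=P_xe_1$, which has length at most one. The reflection is $(s,\omega)\mapsto(-s,-\omega)$, and a field $u(\mu,s)\partial_s$ is odd when $u(\mu^-,-s)=-u(\mu,s)$. Fix a smooth even cutoff $\zeta:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and is supported in $(-3/2,3/2)$.

**Lemma B.9 (Sorting by rank).** *Let $\mathcal C$ be a compact family of laws concentrated on $\{|s|\le1\}$. Suppose that under each $\nu\in\mathcal C$ the coordinate $s$ has a continuous distribution function $F_\nu$. Let $g$ be a nondecreasing step function on $[0,1]$ with $g(1-u)=-g(u)$ away from its jumps. Then the map sending $\nu$ to its image under*

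$$
(s,\omega)\mapsto\big(s+g(F_\nu(s)),\,\omega\big)
$$

*is reachable on $\mathcal C$.*

*Proof.* The variable $F_\nu(s)$ is uniform under $\nu$. Interpolating $g$ linearly on short symmetric intervals around its jumps therefore changes the map by a uniformly small amount. We may thus assume that $g$ is Lipschitz.

Put $c=1+\|g\|$ and $\theta(r)=\min(1,\max(0,(1+r)/2))$. For $\delta>0$, define

$$
v(\nu,x)=\zeta\Big(\frac{s(x)}c\Big)\;g\Big(\int\theta\Big(\frac{s(x)-s(y)}\delta\Big)d\nu(y)\Big)\,\partial_s ,
$$

with $s(\pm e_1)=\pm\infty$. For $x$ in the support of the cutoff, the integrand is constant for $y$ near either pole. Hence $v$ is Lipschitz. It is odd because $\theta(-r)=1-\theta(r)$.

Start from $\nu\in\mathcal C$. Up to time one, its tokens stay where the cutoff equals one. There $\dot s$ is a nondecreasing function of $s$. The difference between the $s$-coordinates of two tokens therefore keeps its sign and does not decrease in absolute value. For a token starting at $s_0$, the integral thus differs from $F_\nu(s_0)$ at all these times by at most

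$$
m(\delta)=\sup_{\nu\in\mathcal C,\;r\in\mathbb R}\nu\{|s-r|\le\delta\}.
$$

At time one, the token is within $\operatorname{Lip}(g)\,m(\delta)$ of the required position.

Finally, $m(\delta)\to0$ as $\delta\downarrow0$. Otherwise, compactness and the portmanteau theorem would give a law in $\mathcal C$ under which $s$ has an atom. ∎

*Proof of Theorem 2.2(ii).* Necessity follows from (3).

For sufficiency, extend $\mathcal G$ to $\mathcal K\cup\mathcal K^-$ by $\mathcal G(\mu^-)=\mathcal G(\mu)^-$. By (5), this extension is well defined and continuous, and (A1) is preserved. We may therefore assume $\mathcal K=\mathcal K^-$. Since $\mathcal K$ contains no Dirac mass, Theorem 2.1(ii) reduces the claim to showing that $\mathcal G$ is reachable.

Fix $\varepsilon\in(0,1)$ and take $a_j,\psi,p$ from Lemma B.7. Choose an integer $L\ge N/\varepsilon^2$. Then choose $\eta\in(0,\varepsilon^2)$ such that

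$$
|z|\le\|\psi\|\ \text{ and }\ |z-z'|\le\eta(1+\|\psi\|)\quad\Longrightarrow\quad\|p(z)-p(z')\|_1\le\varepsilon^2 .
$$

For $\ell=\pm1,\dots,\pm2L$, put $\sigma_\ell=s-3\ell$, and call $\{|\sigma_\ell|\le1\}$ band $\ell$. The *data bands* are those with $|\ell|\le L$; each is assigned the mass $(1-\eta)/(2L)$. The others are *memory bands*; each is assigned the mass $\eta/(2L)$.

*Step 1: sort the tokens.* The map $(s,\omega)\mapsto(s/\sqrt{1+s^2},\omega)$ agrees on $\{|s|\le n\}$ with the time-one flow of the odd field $-\frac12s^3\zeta(s/n)\partial_s$. The poles have zero mass, so its pushforward is reachable by Lemma B.8.

Next apply Lemma B.9. Let $g$ take the values $3\ell$, in increasing order, on intervals whose lengths are the assigned masses. The resulting law $\nu_\mu$ gives each band exactly its assigned mass.

A token now in band $\ell$ had original coordinates $(\sigma_\ell/\sqrt{1-\sigma_\ell^2},\omega)$. This formula defines a continuous map $\iota_\ell$ from the closed band to $S$, which sends the two boundary parallels to the poles. The map $\iota_\ell$ does not depend on $\mu$.

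Choose a smooth $\widetilde\psi:S\to\mathbb R^M$ that vanishes on all memory bands and is within $\eta$ of $\psi\circ\iota_\ell$ on each data band. Then $|\int\widetilde\psi\,d\nu_\mu-\int\psi\,d\mu|\le\eta(1+\|\psi\|)$. Put $\widetilde p(\mu)=p(\int\widetilde\psi\,d\nu_\mu)$. By (14),

$$
W_2\Big(\sum_j\widetilde p_j(\mu)\delta_{a_j},\ \mathcal G(\mu)\Big)\le(2+\sqrt2)\varepsilon. \tag{15}
$$

*Step 2: write the weights.* For $w\in\Delta_N$, let $Q_w$ be the quantile function of $\sum_jw_j\delta_{j/N}$. Define

$$
z_\ell(w)=L\int_{(\ell-1)/L}^{\ell/L}Q_w(u)\,du\in[0,1],\qquad 1\le\ell\le L .
$$

These functions are Lipschitz, since $\|Q_w-Q_{w'}\|_{L^1}\le\|w-w'\|_1$. Run the odd Lipschitz field $v+v^-$, where

$$
v(\nu,x)=\sum_{\ell=1}^L\zeta(\sigma_{L+\ell})\Big(z_\ell\Big(p\Big(\int\widetilde\psi\,d\nu\Big)\Big)-\sigma_{L+\ell}\Big)\partial_s .
$$

Data tokens do not move, and memory tokens stay in their bands. Hence $\int\widetilde\psi\,d\nu$ and $\int\widetilde\psi\,d\nu^-$ are constant in time. Each memory token therefore converges at rate $e^{-t}$, uniformly in $\mu$, and the limit map is reachable. In the limit, band $L+\ell$ is concentrated on $\{\sigma_{L+\ell}=z_\ell(\widetilde p(\mu))\}$ for $1\le\ell\le L$.

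*Step 3: read the weights.* The Lipschitz statistic

$$
r_\ell(\nu)=\frac{2L}\eta\int\zeta(\sigma_{L+\ell})\,\sigma_{L+\ell}\,d\nu
$$

now equals $z_\ell(\widetilde p(\mu))$. Run the field $v'+(v')^-$, where

$$
v'(\nu,x)=\sum_{\ell=1}^L\zeta(\sigma_\ell)\,(r_\ell(\nu)-\sigma_\ell)\,\partial_s .
$$

Memory tokens do not move, and a token of data band $\ell$ cannot leave $\{|\sigma_\ell|<3/2\}$. Hence $r_\ell(\nu)$ and $r_\ell(\nu^-)$ are constant in time. As in Step 2, the limit map is reachable. It concentrates band $\ell$ on $\{\sigma_\ell=z_\ell(\widetilde p(\mu))\}$ for $1\le\ell\le L$.

*Step 4: collapse the parallels.* Put $x'=x-\langle x,e_1\rangle e_1$ and consider the odd field

$$
\langle x,e_1\rangle\big(|x'|^2e_2-\langle x',e_2\rangle x'\big).
$$

It fixes $s$ and gives $\dot\omega=\langle x,e_1\rangle|x'|\,(e_2-\langle\omega,e_2\rangle\omega)$. Thus $\omega\to\operatorname{sign}(s)\,e_2$ locally uniformly on $\{0<|s|<\infty,\ \omega\ne\pm e_2\}$. No earlier step changed $\omega$, so this set has full mass by (A1). By Lemma B.8, the limit map is reachable.

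The composition of Steps 1–4 commutes with the reflection. Its value at $\mu$ is therefore $\frac12\rho_\mu+\frac12(\rho_{\mu^-})^-$, where $\rho_\mu$ is the normalized part in $\{s>0\}$. Apart from memory tokens of total mass $\eta$, the law $\rho_\mu$ consists of $L$ atoms of mass $(1-\eta)/L$. They lie at the points with coordinates $(3\ell+z_\ell(\widetilde p(\mu)),e_2)$.

*Step 5: move to the shared atoms.* For $1\le\ell\le L$ and $1\le j\le N$, let $y_{\ell j}$ have coordinates $(3\ell+j/N,e_2)$. No two of these points are equal or antipodal. Choose points $a_{\ell j}$ with the same property and with $|a_{\ell j}-a_j|\le\varepsilon$.

Configurations with this property form a connected manifold, because the excluded sets have codimension $d-1\ge2$. Smooth odd vector fields on $S$ move the points of such a configuration independently. The group generated by their flows therefore has open orbits, and hence a single orbit. So there is an odd flow $T$, independent of $\mu$, with $T(y_{\ell j})=a_{\ell j}$ for all $\ell,j$.

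*Error estimate.* Let $u$ be uniform on $[0,1]$. Define $\ell$ by $u\in((\ell-1)/L,\ell/L]$, and define $j$ by $Q_{\widetilde p(\mu)}(u)=j/N$. Then $\ell$ is uniform and $j$ has law $\widetilde p(\mu)$.

The quantile function has fewer than $N$ jumps. Outside an event of probability at most $N/L$, it is constant on the interior of interval $\ell$. In that case $z_\ell(\widetilde p(\mu))=j/N$, so $T$ sends atom $\ell$ to $a_{\ell j}$. Since $S$ has diameter two,

$$
W_2^2\Big(T_\#\rho_\mu,\ \sum_j\widetilde p_j(\mu)\delta_{a_j}\Big)\le\varepsilon^2+\frac{4N}L+4\eta\le9\varepsilon^2 .
$$

Together with (15), this gives $W_2(T_\#\rho_\mu,\mathcal G(\mu))\le7\varepsilon$ for every $\mu\in\mathcal K$.

Apply the same bound to $\mu^-$ and reflect. Since $T$ is odd and (5) holds, the law $T_\#((\rho_{\mu^-})^-)$ is also within $7\varepsilon$ of $\mathcal G(\mu)$. By convexity of $W_2^2$, so is the average of the two laws. Thus $\mathcal G$ is a uniform limit of reachable maps, and is reachable. ∎

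*Proof of Theorem 2.2(i).* The field $P_xe_1=\partial_s$ is a feed-forward field with $U=0$. Its flow translates $s$, so it preserves (A1). Along this flow, $\int\langle x,e_1\rangle\,d\mu_t$ increases to one, uniformly on $\mathcal K$ by Dini's theorem.

For a large time, the flow therefore gives a homeomorphism $F$ from $\mathcal K$ onto a family $\mathcal K'$ on which this integral is positive. No law in $\mathcal K'$ has its reflection in $\mathcal K'$, so condition (5) is empty there. Apply part (ii) to $\mathcal G\circ F^{-1}$ on $\mathcal K'$. ∎

### B.4 Proof of Proposition 3.1

Let $\varrho(y)$ be the distance from $y$ to $\{\pm e_1,\pm e_2\}$, and define

$$
J(\mu,\mu')=\int\varrho(\Phi(\mu,x))^2\,d\mu'(x),\qquad \mu,\mu'\in\mathcal K_0 .
$$

The set $\mathcal K_0$ is compact and convex, and $J$ is continuous and affine in $\mu'$. The correspondence $\mu\mapsto\arg\max_{\mu'}J(\mu,\mu')$ therefore has a closed graph and nonempty convex values. Such a correspondence on a compact convex subset of a locally convex space has a fixed point (Glicksberg, 1952).

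Let $\mu$ be a fixed point. Put $T=\Phi(\mu,\cdot)$ and $w=W_2(T_\#\mu,\nu)$. Selecting a maximizer measurably on each parallel gives

$$
w^2\ge J(\mu,\mu)=\frac12\int_{-1}^1\ \max_{\langle x,e_1\rangle=t}\varrho(T(x))^2\,dt .
$$

Call a parallel *good* if $\varrho\circ T<1/2$ on it. The parallels that are not good have total $\mu$-mass at most $4w^2$. The four open caps of Euclidean radius $1/2$ around $\pm e_1,\pm e_2$ are disjoint. Parallels are connected because $d\ge3$, so $T$ maps each good parallel into a single cap.

At most two caps receive a good parallel. Otherwise, parallels at heights $t_1<t_2<t_3$ are mapped into three distinct caps $D_1,D_2,D_3$. Since $T$ is a homeomorphism, the set $T^{-1}(S\setminus D_2)$ is connected. It contains points at heights $t_1$ and $t_3$ but none at height $t_2$, which is impossible.

Two of the caps therefore have total $T_\#\mu$-mass at most $4w^2$, whereas $\nu$ gives their centers mass $1/2$. Every coupling moves mass at least $1/2-4w^2$ over a distance of at least $1/2$. Hence $w^2\ge\frac14(\frac12-4w^2)$, which gives $w\ge1/4$. ∎
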